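\documentclass[11pt]{article}

\usepackage{a4wide}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath, amssymb, amsthm}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title{Spectral identification of networks: a short proof by elimination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
We give a short proof of the theorem of Mauroy and Hendrickx on which \emph{spectral network identification} rests. The theorem concerns identical units with a scalar diffusive coupling. It states that, when the (linearized) local dynamics is controllable and observable, the Laplacian spectrum and the spectrum of the (linearized) collective dynamics determine each other through an explicit function.

Eliminating the internal states of the units shows that the second spectrum is the preimage of the first under this function. One matrix identity then shows that the function takes every complex value. The argument uses no canonical form, determinant formula or realization theory, and it covers all weighted directed graphs. We also show that, when eigenvalues are counted with multiplicity, the two spectra determine each other as soon as the transfer function of the units is not identically zero.
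\end{abstract}

\section{Introduction}

The graph that underlies a network of dynamical systems is often unknown, and only a few of its nodes can be observed. Mauroy and Hendrickx \cite{MH} proposed to aim in this situation at the Laplacian eigenvalues instead of the individual edges. They first estimate the eigenvalues of the collective dynamics from data, and then convert them into Laplacian eigenvalues. Their main theorem \cite[Propositions 1 and 2]{MH} justifies the conversion: for identical, controllable and observable units with a scalar diffusive coupling, an explicit function $g$ maps the first spectrum onto the second. The approach was later extended to networks with inputs \cite{MH_inputs} and to vector-valued couplings \cite{Gulina}.

The usual way to relate the two spectra is to split the network into one subsystem per Laplacian eigenvalue. One must then prove that the subsystems account for all the eigenvalues of the network. In \cite{MH}, this is done by counting eigenvectors and generalized eigenvectors, and a case analysis then shows that $g$ misses no Laplacian eigenvalue. The shortest alternative known to us is assembled from three classical results: the Schur triangularization of the Laplacian matrix, as used by Fax and Murray \cite{Fax}; the determinant formula for a rank-one perturbation; and the absence of pole-zero cancellation in a controllable and observable system \cite{Kailath}.

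In this paper, the network is not decomposed. We fix a candidate eigenvalue of the collective dynamics and solve the eigenvalue equation unit by unit. Unless this number is an eigenvalue of an isolated unit, the states of all the units must be proportional to one known vector, and what is left is the eigenvalue equation of the Laplacian matrix. Since all solutions are found at once, nothing has to be counted. It then suffices to check that $g$ takes every complex value, which does not involve the graph. Each of the two steps takes a few lines, and the only spectral theory needed is that a complex square matrix has an eigenvalue.

The contribution is this economy of proof, and the underlying ideas have a history. The reciprocal of the transfer function of a unit is the generalized frequency variable of Hara, Tanaka and Iwasaki \cite{Hara}. Zamani, Helmke and Anderson \cite[Theorems 4 and 5]{Zamani} describe the zeros of a homogeneous network as preimages under this function, using coprime factorizations and strict system equivalence. Elimination of internal variables is also the standard way to relate equilateral quantum graphs to discrete Laplacians; see e.g. \cite{Pankrashkin}. Our second step starts from the same equation and normalization as \cite{MH}, and replaces the case analysis by the argument behind the easy direction of the Hautus test \cite{Hautus}.

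Section \ref{sec:problem} sets up the model. Section \ref{sec:exact} proves the theorem for linear and for nonlinear units, and then discusses multiplicities and the role of the assumptions. Section \ref{sec:conclusion} concludes. The proof of the result on multiplicities, which the main argument does not use, is in Appendix \ref{app:proof}.

\section{Problem statement}
\label{sec:problem}

\subsection{Networks of identical units}

Let $W$ be the adjacency matrix of a weighted, possibly directed graph with $n$ vertices. Its Laplacian matrix is $L=D-W$, where $D$ is the diagonal matrix of the row sums of $W$. The only property of $L$ used in the proofs is
\begin{equation*}
L\mathbf{1}=0\,, \qquad \mathbf{1}=[1 \, \cdots \, 1]^T \,.
\end{equation*}
Vertex $k$ carries a unit with state $x_k\in\mathbb{R}^m$, scalar input $u_k$ and scalar output $y_k$, governed by
\begin{equation}
\label{local}
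\dot{x}_k = A x_k + B u_k\,, \qquad y_k = C^T x_k\,,
\end{equation}
where $A\in\mathbb{R}^{m\times m}$ and $B,C\in\mathbb{R}^m$. The coupling is diffusive:\footnote{The coupling is printed with the opposite sign in \cite{MH}. We use the sign that produces the matrix \eqref{K}, for which the results of \cite{MH} are stated. Our references to \cite{MH} follow its arXiv version.}
\begin{equation}
\label{coupling}
u_k=\sum_{j=1}^n W_{kj}(y_j-y_k) = -\sum_{j=1}^n L_{kj}\, y_j \,.
\end{equation}
The vector $X$ obtained by stacking $x_1,\dots,x_n$ therefore obeys $\dot{X}=KX$, with
\begin{equation}
\label{K}
K = I_n\otimes A - L\otimes BC^T \,.
\end{equation}
The dynamics \eqref{local} is \emph{controllable} if the matrix $[B \;\; AB \; \cdots \; A^{m-1}B]$ is invertible, and \emph{observable} if the matrix $[C \;\; A^TC \; \cdots \; (A^T)^{m-1}C]$ is invertible.

\subsection{What has to be identified?}

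We write $\sigma(M)$ for the set of complex eigenvalues of a matrix $M$. The problem is to recover $\sigma(L)$ from $\sigma(K)$, given $A$, $B$ and $C$. For $\mu\notin\sigma(A)$, let
\begin{equation*}
h(\mu)=C^T(A-\mu I_m)^{-1}B\,,
\end{equation*}
which is the transfer function of a unit up to its sign. The function introduced in \cite{MH} is
\begin{equation}
\label{g}
g(\mu)=\begin{cases}
1/h(\mu) & \textrm{if } \mu\notin\sigma(A)\,,\\
0 & \textrm{if } \mu\in\sigma(A)\,.
\end{cases}
\end{equation}
We set $g(\mu)=\infty$ when $h(\mu)=0$, so that $g$ is defined on all of $\mathbb{C}$. Note that $g$ does not depend on the graph.

\section{Exact spectral identification}
\label{sec:exact}

The whole argument is contained in the two lemmas of Section \ref{sec:linear}. The nonlinear case follows from them by linearization.

\subsection{Linear systems with identical units}
\label{sec:linear}

The first lemma describes the spectrum of $K$ as a preimage. It requires neither controllability nor observability.

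\begin{lemma}
\label{lem:preimage}
If $B\neq 0$, then for every $\mu\in\mathbb{C}$,
\begin{equation*}
\mu\in\sigma(K) \quad \Leftrightarrow \quad g(\mu)\in\sigma(L)\,.
\end{equation*}
\end{lemma}
\begin{proof}
If $Ax=\mu x$ with $x\neq0$, both statements are true because $L\mathbf{1}=0$: we have $K(\mathbf{1}\otimes x)=\mu\,(\mathbf{1}\otimes x)$ and $g(\mu)=0\in\sigma(L)$.

Now let $\mu\notin\sigma(A)$ and put $w=(A-\mu I_m)^{-1}B\neq0$. The $k$th block of the equation $KX=\mu X$ reads
\begin{equation*}
(A-\mu I_m)\,x_k=\Big(\sum_{j=1}^n L_{kj}\,C^Tx_j\Big) B\,,
\end{equation*}
so that $x_k$ is a multiple of $w$. Every solution thus has the form $X=v\otimes w$ with $v\in\mathbb{C}^n$. For any vector of this form,
\begin{equation}
\label{elimination}
(K-\mu I_{mn})(v\otimes w)=\big(v-h(\mu)Lv\big)\otimes B\,.
\end{equation}
Hence $\mu\in\sigma(K)$ if and only if $v=h(\mu)Lv$ for some $v\neq0$, that is, if and only if $h(\mu)\neq0$ and $1/h(\mu)\in\sigma(L)$.
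\end{proof}

The second lemma involves a single unit, and uses each of the two assumptions once.

\begin{lemma}
\label{lem:onto}
If \eqref{local} is controllable and observable, then $g$ takes every complex value.
\end{lemma}
\begin{proof}
The value $0$ is taken on $\sigma(A)$. Given $\lambda\neq0$, choose an eigenvalue $\mu$ of $A-\lambda BC^T$ and an associated eigenvector $x\in\mathbb{C}^m$, so that
\begin{equation*}
(A-\mu I_m)\,x=\lambda\,(C^Tx)\,B\,.
\end{equation*}
If $C^Tx=0$, then $Ax=\mu x$ and $C^TA^jx=0$ for all $j\geq0$, which observability forbids. We may thus scale $x$ so that $C^Tx=1$. Multiplying the equation by $I_m,A,\dots,A^{m-1}$ gives
\begin{equation}
\label{krylov}
(A-\mu I_m)\,[x \;\; Ax \; \cdots \; A^{m-1}x]=\lambda\,[B \;\; AB \; \cdots \; A^{m-1}B]\,.
\end{equation}
The right-hand side is invertible by controllability, hence so is $A-\mu I_m$. Therefore $x=\lambda(A-\mu I_m)^{-1}B$ and $1=C^Tx=\lambda h(\mu)$, i.e. $g(\mu)=\lambda$.
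\end{proof}

Together, the lemmas give the identification theorem.

\begin{proposition}[{\cite[Proposition 1]{MH}}]
\label{prop:main}
Let \eqref{local} be controllable and observable. For every Laplacian matrix $L$, the function $g$ is finite on $\sigma(K)$ and
\begin{equation}
\label{image}
\sigma(L)=\{g(\mu) \mid \mu\in\sigma(K)\}\,.
\end{equation}
For any two Laplacian matrices $L_1$ and $L_2$, the matrices $K_i=I_n\otimes A-L_i\otimes BC^T$ satisfy
\begin{equation}
\label{bijection}
\sigma(K_1)=\sigma(K_2) \quad \Leftrightarrow \quad \sigma(L_1)=\sigma(L_2)\,.
\end{equation}
\end{proposition}
\begin{proof}
Controllability implies $B\neq0$, so that $\sigma(K)=g^{-1}(\sigma(L))$ by Lemma \ref{lem:preimage}. Lemma \ref{lem:onto} then gives $g(\sigma(K))=\sigma(L)$. These two equalities express each spectrum in terms of the other, which proves \eqref{bijection}.
\end{proof}

\begin{remark}[Eigenvectors]
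For $\mu\in\sigma(K)\setminus\sigma(A)$, the proof of Lemma \ref{lem:preimage} also gives the eigenspace of $K$: it consists exactly of the vectors $v\otimes(A-\mu I_m)^{-1}B$ with $Lv=g(\mu)v$. The matrix $L$ need not be diagonalizable. By comparison, the count in the proof of \cite[Lemma 1]{MH} tacitly uses $n$ independent eigenvectors of $L$, and needs a supplement (such as the Schur form) for general directed graphs. \hfill $\diamond$
\end{remark}

\begin{example}[Directed path]
Take the local dynamics of \cite[Example 1]{MH} on a directed path with three vertices:
\begin{equation*}
A=\begin{pmatrix}-1&-2\\1&-1\end{pmatrix},\quad
B=\begin{pmatrix}1\\2\end{pmatrix},\quad
C=\begin{pmatrix}1\\1\end{pmatrix},\quad
L=\begin{pmatrix}0&0&0\\-1&1&0\\0&-1&1\end{pmatrix}.
\end{equation*}
Here $L$ is not diagonalizable, $\sigma(L)=\{0,1\}$, and $g(\mu)=-(\mu^2+2\mu+3)/(3\mu)$. The eigenvalues of $K$ are the solutions $-1\pm i\sqrt{2}$ of $g(\mu)=0$ and the solutions $(-5\pm\sqrt{13})/2$ of $g(\mu)=1$. \hfill $\diamond$
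\end{example}

\subsection{Nonlinear systems with identical units}

Keep the coupling \eqref{coupling} and replace \eqref{local} by
\begin{equation}
\label{nonlinear}
\dot{x}_k=F(x_k)+G(x_k)\,u_k\,, \qquad y_k=H(x_k)\,,
\end{equation}
where $F,G:\mathbb{R}^m\to\mathbb{R}^m$ and $H:\mathbb{R}^m\to\mathbb{R}$ are continuously differentiable. If $F(x^*)=0$, the synchronized state $X^*=\mathbf{1}\otimes x^*$ is an equilibrium of the network. Its stability plays no role in the following result.

\begin{proposition}[{\cite[Proposition 2]{MH}}]
Let $A=\partial F/\partial x(x^*)$, $B=G(x^*)$ and $C=\nabla H(x^*)$ define a controllable and observable system. Then \eqref{image} and \eqref{bijection} hold for the Jacobian matrices at $X^*$ of the networks defined by \eqref{coupling} and \eqref{nonlinear}.
\end{proposition}
\begin{proof}
All inputs $u_k$ vanish at $X^*$, so that the derivative of $G$ does not contribute to the Jacobian matrix. Its $(k,j)$ block is therefore $\delta_{kj}A-L_{kj}BC^T$. This is the matrix \eqref{K}, and Proposition \ref{prop:main} applies.
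\end{proof}

\subsection{Uncontrollable or unobservable units: the role of multiplicities}

For any units with $B\neq0$, Lemma \ref{lem:preimage} gives
\begin{equation*}
g(\sigma(K))=\sigma(L)\cap g(\mathbb{C})\,.
\end{equation*}
Applying $g$ thus never produces a spurious Laplacian eigenvalue, and the eigenvalues that are lost are exactly those that $g$ omits. The next example, which uses the mechanism described in \cite[Remark 2]{MH}, shows that neither assumption of Proposition \ref{prop:main} can simply be dropped.

\begin{example}[An omitted value]
\label{ex:omitted}
The unit with $A=\mathrm{diag}(-1,-2)$, $B=[1 \;\; 0]^T$ and $C=[1 \;\; 1]^T$ is observable but not controllable. We have $g(\mu)=-1-\mu$ for $\mu\neq-2$ and $g(-2)=0$, so that $g$ omits the value $1$. The undirected, unweighted path and triangle on three vertices have Laplacian spectra $\{0,1,3\}$ and $\{0,3\}$, yet both lead to $\sigma(K)=\{-1,-2,-4\}$. Exchanging $B$ and $C$ gives the same function $g$ for a unit that is controllable but not observable. \hfill $\diamond$
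\end{example}

This ambiguity disappears when eigenvalues are counted with their algebraic multiplicities. The following result is proved in Appendix \ref{app:proof}.

\begin{proposition}
\label{prop:multiplicities}
Assume that $h$ is not identically zero. Let $L_1$ and $L_2$ be $n\times n$ Laplacian matrices, and let $K_i=I_n\otimes A-L_i\otimes BC^T$. Then $K_1$ and $K_2$ have the same characteristic polynomial if and only if $L_1$ and $L_2$ do.
\end{proposition}

For controllable and observable units, $h$ takes the value $1$ by Lemma \ref{lem:onto}. Hence \eqref{bijection} also holds when the spectra are read as multisets. The conclusion of Proposition \ref{prop:multiplicities} appears in \cite[Remark 2]{MH}, and in the scalar case of \cite[Proposition 1]{Gulina}, under the condition $C^TB\neq0$. That condition implies ours, since $\mu h(\mu)\to-C^TB$ as $|\mu|\to\infty$.

\section{Conclusion}
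\label{sec:conclusion}

For identical units with a scalar diffusive coupling, the identification theorem of \cite{MH} comes down to two identities. Identity \eqref{elimination} turns the eigenvalue equation of the network into that of the Laplacian matrix. Identity \eqref{krylov} shows that no Laplacian eigenvalue is lost when the units are controllable and observable.

\paragraph{Perspectives} We have treated only the exact relation between the two spectra, leaving aside the estimation of $\sigma(K)$ from data and the statistical part of \cite{MH}. The elimination in Lemma \ref{lem:preimage} relies on the input being scalar. For vector-valued couplings, $h(\mu)$ is a matrix and one eigenvalue of $K$ can correspond to several candidate Laplacian eigenvalues \cite{Gulina}. It would be interesting to have an equally direct treatment of that case.

\appendix

\section{Proof of Proposition \ref{prop:multiplicities}}
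\label{app:proof}

Since $h$ is not identically zero, we have $B\neq0$. For $\mu\notin\sigma(A)$, put $w=(A-\mu I_m)^{-1}B$ and factor
\begin{equation*}
K-\mu I_{mn}=\big(I_n\otimes(A-\mu I_m)\big)\,\big(I_{mn}-L\otimes wC^T\big)\,.
\end{equation*}
The subspace $S=\{v\otimes w \mid v\in\mathbb{C}^n\}$ contains the range of $L\otimes wC^T$. The second factor therefore acts as the identity on $\mathbb{C}^{mn}/S$, and it acts on $S$ as $v\mapsto v-h(\mu)Lv$. This yields
\begin{equation}
\label{determinant}
\det(K-\mu I_{mn})=\det(A-\mu I_m)^n\,\det\big(I_n-h(\mu)L\big)\,,
\end{equation}
a special case of the classical return difference formula \cite{Hsu}.

The rational function $h$ is nonzero and tends to $0$ at infinity, so it is not constant and takes infinitely many values. By \eqref{determinant}, the characteristic polynomials of $K_1$ and $K_2$ agree outside the finite set $\sigma(A)$ if and only if the polynomials $\det(I_n-tL_1)$ and $\det(I_n-tL_2)$ agree at all values $t$ of $h$. Polynomials that agree at infinitely many points are equal. Finally, $\det(I_n-tL_i)$ has the coefficients of $\det(tI_n-L_i)$ in reverse order, which gives the result. \qed

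\end{document}
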